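# Tracking Accuracy of Adaptive Annealing

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the tracking bound of Barron and Luo for adaptive annealing. One integration by parts, applied twice, controls a step of the chain using only third moments of the modifier and of its first derivatives.**

## I. INTRODUCTION

Consider a bounded smooth objective $L$ on $\mathbb R^d$, the standard normal density $p_0$, and the densities

$$p_r(w)=e^{rL(w)}p_0(w)/c_r,\qquad 0\le r\le\gamma. \tag{1}$$

Writing $L_r$ for the mean of $L$ under $p_r$, we have $\partial_rp_r=(L-L_r)p_r$. The adaptive annealing of Barron and Luo [1] follows this path through the gains $\gamma_t=t\delta^2$, for $t\le T=\gamma/\delta^2$. It draws $w_0$ from $p_0$ and then, with independent standard normal vectors $Z_t$, moves by

$$w_t=w_{t-1}+\delta^2b_t(w_{t-1})+\delta Z_t,\qquad b_t=\tfrac12\nabla\log p_{\gamma_{t-1}}-G_t. \tag{2}$$

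The vector field $G_t$, called the modifier, solves

$$\nabla\cdot(G_t\,p_{\gamma_{t-1}})=(L-L_{\gamma_{t-1}})\,p_{\gamma_{t-1}}. \tag{3}$$

The main result of [1], its Proposition 2, is that the density $p_{\gamma_t,\delta}$ of $w_t$ satisfies

$$\|p_{\gamma_t,\delta}-p_{\gamma_t}\|_1=\mathcal O(B^2d^4t\delta^4). \tag{4}$$

Here $B$ controls the derivatives of $L$ and the moments of the derivatives of $G_t$, of all orders. A version with other constants is asserted under conditions of order four. The argument is sketched there by way of a cumulant expansion, and we know of no complete proof. We prove both versions, with $d^2(1+\gamma)^2$ in place of $d^4$. Remark 2 gives the exact comparison.

Drifts of the kind (3) also appear in [2], [3], [4], and there are several methods for bounding the error of a chain like (2). Girsanov's theorem, used as in [5], gives total variation error of order $\delta$ at a fixed gain, whereas (4) asks for $\delta^2$. Bally and Talay [6] reach the latter order by Malliavin calculus. Mou, Flammarion, Wainwright and Bartlett [7] reach it through a Fokker–Planck equation for an interpolated chain, together with bounds on the Fisher information and moments of that chain.

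Closest to our argument are those of Nakano [8, Theorem 5] and Han [9]. They exploit smoothness of the exact densities, transporting them by the drift map and using its inverse. Xin and Zhang [10] separate the drift from the Gaussian convolution, as we shall, to study stationary bias. These analyses rely on a globally Lipschitz drift. The moment conditions of [1] do not provide one, and the map $w\mapsto w+\delta^2b_t(w)$ need not be invertible.

Our proof leaves that map inside the test function and integrates by parts in the starting point. Every derivative of $G_t$ is then evaluated at a point whose distribution is the target, which is where its moments are known. We need no inverse map, exceptional set, stochastic calculus, or regularity estimate for the law of the chain. Summing one-step errors is the plan of [1]. Testing a divergence identity along a linear interpolation is also used, for transport bounds, by Chen, Chewi, Lu and Zhang [11, Lemma B.5].

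Section II, which is independent of the rest, recalls why one wants to sample from $p_\gamma$. Section III proves the one-step bound and the fourth-order version of (4). Section IV deduces the version with $B^2$, and Section V shows that the two versions must have different constants.

Throughout, $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, $\|\cdot\|_1$ is the Lebesgue $L_1$ norm, and $\lesssim$ omits an absolute constant.

## II. WHAT THE GAIN PROVIDES

*Lemma 1:* Let $0<\mu=\sup|\nabla L|<\infty$. For every $w^*$ and $\gamma>0$,

$$L_\gamma\ge L(w^*)-\frac d\gamma\log\frac{\gamma\mu\sqrt{ed}}{d}-\frac1{2\gamma}\Big(|w^*|^2+\frac{d^2}{\gamma^2\mu^2}\Big).$$

*Remark 1:* The unit ball has volume $V_d\le(2\pi e/d)^{d/2}$. Hence this implies Lemma 1 of [1] with the constant $e\sqrt{2\pi}/V_d^{1/d}$ that its proof produces. (The ratio is inverted in the printed statement.) The argument below is the standard variational one.

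*Proof:* Nonnegativity of $\mathrm{KL}(p_\gamma\|p_0)$ and of $\mathrm{KL}(q\|p_\gamma)$ gives

$$\gamma L_\gamma\ge\log c_\gamma\ge\gamma\,\mathbb E_qL-\mathrm{KL}(q\|p_0).$$

Take $q=\mathrm{Normal}(w^*,\sigma^2I)$ with $\sigma=\sqrt d/(\gamma\mu)$. Then $\gamma\,\mathbb E_qL\ge\gamma L(w^*)-d$ and $\mathrm{KL}(q\|p_0)=\frac12(|w^*|^2+d\sigma^2-d)-d\log\sigma$. Substitution gives the claim. ■

## III. TRACKING BY APPROXIMATE DIFFUSION

When step $t$ is under discussion, $\mathbb E$ denotes expectation under $p_{\gamma_{t-1}}$, and $[g]_m=(\mathbb E|g|^m)^{1/m}$. We take $L$ to be at least $C^4$ and $G_t$ at least $C^2$. Let $|L|\le\Lambda$, with $\Lambda\ge1$, and put $N=d(1+\gamma)$. The conditions of [1] are that, for every step $t$, coordinate $i$ and integer $m\ge1$,

$$|\partial^\alpha L|\le k!\,B^k,\qquad k=|\alpha|\ge1, \tag{5}$$

$$\mathbb E|\partial^\alpha G_{t,i}|^m\le k!\,B^k,\qquad k=|\alpha|+m. \tag{6}$$

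We take $B\ge1$. Some such convention is necessary: $L=0$ and $G_t=0$ satisfy the conditions for every $B>0$, yet $w_1$ then has covariance $(1+\delta^4/4)I$.

*Proposition 2:* There is a constant $C$, depending only on $\Lambda$, for which the following hold.

(a) If (5) and (6) hold for all $k$, then for $\delta\le1/(B\sqrt N)$ and all $t\le T$,

$$\|p_{\gamma_t,\delta}-p_{\gamma_t}\|_1\le C(1+\gamma)^2B^2d^2\,t\delta^4. \tag{7}$$

In particular, the final error is at most $C(1+\gamma)^2B^2d^2\gamma\delta^2$. When $\gamma_t\ge1$, no restriction on $\delta$ is needed.

(b) If (5) and (6) hold for $k\le4$, then (7) holds for every $\delta$, with $B^4$ in place of $B^2$.

*Remark 2:* Barron and Luo do not say on what the implied constant in (4) may depend. For each fixed terminal gain, (7) is their bound with $d^4$ improved to $d^2$. For $\gamma\le d$ it gives their bound with a constant free of $\gamma$, and for $\gamma$ of order $d\log d$ it carries an extra factor $\log^2d$. We do not prove (4) with a constant free of $\gamma$ when $\gamma/d$ is unbounded. A factor $\gamma^2$ is to be expected in any sum of one-step errors, since one Langevin step from a $\mathrm{Normal}(0,1/\gamma)$ target multiplies its variance by $1+\gamma^2\delta^4/4$. Part (b) dispenses with the local domination of derivatives called for in [1].

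Both parts come from the next estimate. Let $P_t$ denote the transition kernel of (2).

*Lemma 3:* Let $1\le\omega\le K$. Suppose that $|L|\le\omega$, that $|\partial^\alpha L|\le\omega^{|\alpha|}$ for $1\le|\alpha|\le4$, and that for all $i,j$,

$$[G_{t,i}]_3\le K,\qquad[\partial_jG_{t,i}]_3\le(1+\gamma)\omega K.$$

Then

$$\|p_{\gamma_{t-1}}P_t-p_{\gamma_t}\|_1\lesssim N^2\omega^2K^2\delta^4\,(1+\delta K\sqrt N). \tag{8}$$

*Proof:* Put $h=\delta^2$, $r=\gamma_{t-1}$, $p=p_r$, $\ell=L-L_r$ and $b=b_t$. Let $J=(\partial_jb_i)$ be the Jacobian of $b$, and set

$$s=\nabla\log p,\qquad H=\nabla^2\log p=r\nabla^2L-I,\qquad\theta=\Delta p/p=|s|^2+\operatorname{tr}H.$$

Equation (3) says that

$$\nabla\cdot(pb)=\beta p,\qquad\text{where }\beta=\theta/2-\ell. \tag{9}$$

We show that the drift carries $p$ nearly to $p-h\beta p$, and that the noise carries this nearly to $p_{r+h}$.

*Sizes.* Let $a=\omega\sqrt N$ and $M=K\sqrt N$, so that $1\le a\le M$. The assumptions on $L$ give

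$$|\ell|\le2a,\quad|\nabla L|\le a,\quad|\Delta L|,\,|H|,\,|\operatorname{tr}H|\le a^2,\quad|\nabla\operatorname{tr}H|\le a^3,\quad|\Delta\operatorname{tr}H|\le a^4.$$

Also $\mathbb E|s|^6=-\mathbb E\,\nabla\cdot(|s|^4s)\le5a^2\,\mathbb E|s|^4$, so $[s]_6\lesssim a$. Since $\nabla|s|^2=2Hs$ and $\Delta|s|^2=2|H|^2+2s\cdot\nabla\operatorname{tr}H$, and since $b=s/2-G_t$, we obtain

$$[\theta]_3,[\beta]_3\lesssim a^2,\quad[\nabla\theta]_3,[\nabla\beta]_3\lesssim a^3,\quad[\Delta\theta]_3\lesssim a^4,\quad[b]_3\lesssim M,\quad[J]_3\lesssim aM. \tag{10}$$

*The drift.* Let $S_\tau$ be convolution with the $\mathrm{Normal}(0,\tau I)$ density. Fix a measurable $f$ with $|f|\le1$, and put $u=S_hf$. Then $|u|\le1$, and differentiation of the normal kernel gives $|\nabla u|\le1/\delta$.

Write $X_\tau(w)=w+\tau b(w)$ for $0\le\tau\le h$. For a $C^1$ vector field $V$, integration by parts gives

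$$\int u(X_\tau)\,\nabla\cdot(pV)=-\int p\,(\nabla u)(X_\tau)\cdot(V+\tau JV). \tag{11}$$

This is valid whenever $pV$, $pJV$ and $\nabla\cdot(pV)$ are integrable, because the integral of the divergence vanishes for an integrable field with integrable divergence. In both uses below, integrability follows from (10) and Hölder's inequality.

Consider

$$\Phi(\tau)=\int u(X_\tau)\,\big(1-(h-\tau)\beta\big)\,p.$$

Its end values are $\Phi(h)=\int f\,(pP_t)$ and $\Phi(0)=\int f\,S_h(p-h\beta p)$. Differentiate, and apply (11) with $V=b$ to the term $\int u(X_\tau)\beta p$. The leading terms cancel, leaving

$$\Phi'(\tau)=-\int p\,(\nabla u)(X_\tau)\cdot V_\tau,\qquad V_\tau=(h-\tau)\beta b+\tau Jb.$$

A second use of (11), now with $V=V_\tau$, gives

$$\Phi'(\tau)=\int u(X_\tau)\,\nabla\cdot(pV_\tau)+\tau\int p\,(\nabla u)(X_\tau)\cdot JV_\tau. \tag{12}$$

The divergence here involves no second derivatives of $G_t$. Indeed, differentiating $\beta=\nabla\cdot b+s\cdot b$ in the direction $b$ shows that

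$$\nabla\cdot(pJb)/p=s\cdot Jb+b\cdot\nabla(\nabla\cdot b)+\operatorname{tr}(J^2)=b\cdot\nabla\beta-b\cdot Hb+\operatorname{tr}(J^2).$$

Together with (9), this yields

$$\nabla\cdot(pV_\tau)/p=(h-\tau)\beta^2+h\,b\cdot\nabla\beta+\tau\big(\operatorname{tr}(J^2)-b\cdot Hb\big). \tag{13}$$

By (10), we have $\|\nabla\cdot(pV_\tau)\|_1\lesssim ha^2M^2$ and $\mathbb E|JV_\tau|\lesssim ha^2M^3$. Moreover $\tau|\nabla u|\le\delta$. Integrating (12) over $\tau$ and taking the supremum over $f$ gives

$$\|pP_t-S_h(p-h\beta p)\|_1\lesssim h^2a^2M^2(1+\delta M). \tag{14}$$

*The noise.* By (9), $p-h\beta p=(p-\frac h2\Delta p)+h\ell p$. The heat equation gives $\partial_\tau\{S_\tau(p-\frac\tau2\Delta p)\}=-\frac\tau4S_\tau\Delta(\theta p)$, and therefore

$$S_h(p-h\beta p)=p+h\ell p+\int_0^hS_\tau\Big(\frac h2\Delta(\ell p)-\frac\tau4\Delta(\theta p)\Big)d\tau. \tag{15}$$

Now $\Delta(gp)=(\theta g+2s\cdot\nabla g+\Delta g)p$, which has $L_1$ norm $\lesssim a^4$ for $g=\ell$ and for $g=\theta$. As $S_\tau$ contracts $L_1$, the integral in (15) has norm $\lesssim h^2a^4$.

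Finally, at every gain, $\partial_r^2p_r=\big((L-L_r)^2-\operatorname{Var}_{p_r}L\big)p_r$ has norm at most $2\omega^2$. Hence $\|p_{r+h}-p-h\ell p\|_1\le h^2\omega^2$. Adding these two errors to (14) proves (8). ■

*Proof of Proposition 2(b):* Markov kernels contract $L_1$, so

$$\|p_{\gamma_t,\delta}-p_{\gamma_t}\|_1\le\sum_{n=1}^t\|p_{\gamma_{n-1}}P_n-p_{\gamma_n}\|_1. \tag{16}$$

Condition (6) gives $[G_{t,i}]_3\le2B$ and $[\partial_jG_{t,i}]_3\le3B^{4/3}$. Thus Lemma 3 applies with $\omega=K=3\Lambda B$. If $\delta K\sqrt N\le1$, it shows that each summand is $\lesssim N^2K^4\delta^4$. Otherwise the same bound holds because each summand is at most 2. ■

## IV. CONDITIONS OF ALL ORDERS

Imposing (6) for all $k$ is a severe restriction. It confines the frequencies of the modifier to a fixed interval, whatever the value of $B$. This lets us take $\omega$ independent of $B$ in Lemma 3.

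We use Bernstein's inequality [12, Ch. 11]: if a bounded smooth function $F$ on $\mathbb R$ has spectrum (the support of its distributional Fourier transform) in $[-2,2]$, then $\sup|F'|\le2\sup|F|$.

*Lemma 4:* Under the conditions of Proposition 2(a),

$$[\partial_jG_{t,i}]_3\lesssim(1+\gamma\Lambda)B\qquad\text{and}\qquad|\partial^\alpha L|\le2^{|\alpha|}\Lambda.$$

*Proof:* Let $p=p_{\gamma_{t-1}}$, $g=\partial^\alpha G_{t,i}$ and $n=|\alpha|$, and let $e_j$ be a coordinate vector. By (1), the ratio $p(w-ye_j)/p(w)$ has second moment at most $e^{6\gamma\Lambda+y^2}$. Cauchy–Schwarz and (6) then give

$$[g(\cdot+ye_j)]_m\le e^{(6\gamma\Lambda+y^2)/(2m)}\big((2m+n)B\big)^{1+n/(2m)}.$$

Choose $m=\lceil3+\gamma\Lambda+y^2+n^2B\rceil$. The exponential is then bounded, and so is $((2m+n)B)^{n/(2m)}\le(3m^2)^{1/(2\sqrt m)}$. Hence

$$[g(\cdot+ye_j)]_3\lesssim B(1+\gamma\Lambda+y^2+n^2B). \tag{17}$$

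Put $g_w(y)=g(w+ye_j)$. Applying (17) to each $\partial_j^\nu g$ and using Tonelli's theorem, we find for almost every $w$ that

$$\sum_{\nu\ge0}2^{-\nu}\int\frac{|g_w^{(\nu)}(y)|}{(1+y^2)^2}\,dy<\infty. \tag{18}$$

Let $\phi$ be smooth with compact support in $\{|\xi|>2\}$. Then $\phi_\nu=(2/(\mathrm i\xi))^\nu\phi$ tends to zero in the Schwartz space, so by (18),

$$\langle\widehat{g_w},\phi\rangle=\big\langle2^{-\nu}\widehat{g_w^{(\nu)}},\phi_\nu\big\rangle\longrightarrow0.$$

Thus $g_w$ has spectrum in $[-2,2]$.

Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $[-3,3]$. Then $g_w'=\psi'*g_w$, so that $\partial_jg(w)=\int\psi'(-y)\,g(w+ye_j)\,dy$ almost everywhere. Minkowski's inequality and (17) with $n=0$ prove the first claim.

At $t=1$, equation (3) reads $L=L_0+\nabla\cdot G_1-w\cdot G_1$. Multiplication by a polynomial does not enlarge a spectrum. Hence every $\partial^\alpha L$ has spectrum in $[-2,2]$ on almost every line parallel to a coordinate axis. Bernstein's inequality, continuity and induction on $|\alpha|$ prove the second claim. ■

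*Proof of Proposition 2(a):* By Lemma 4, we may apply Lemma 3 with $\omega=2\Lambda$ and $K$ a large absolute multiple of $\Lambda B$. When $\delta B\sqrt N\le1$, the bounds (8) and (16) give (7). When $\delta B\sqrt N>1$ and $\gamma_t\ge1$, the right side of (7) is at least $C$, which we may take to be at least 2. ■

## V. WHICH POWER OF $B$ IS NEEDED?

The factor $B^2$ cannot be retained in part (b), even if (6) holds for every moment of every derivative of order at most four. To see this, take $d=2$, $\gamma=1$ and $L=0$. For $\omega,K\ge1$, use at every step the modifier

$$G=\frac K{\omega p_0}\,(-\partial_2,\partial_1)\big\{(\cos\omega w_1+\cos\omega w_2)\,p_0\big\},$$

where $w_1,w_2$ now denote coordinates. It solves (3). With $n=|\alpha|$, we have $|\partial^\alpha G_i|\le2(n+1)K\omega^n(1+|w|)$. So for an absolute constant $c\ge2$,

$$\mathbb E|\partial^\alpha G_i|^m\le\big(cK(2\omega)^n\big)^m\sqrt{m!}. \tag{19}$$

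Let $h\to0$ in (12), (13) and (15), with $f$ continuous and compactly supported. Dominated convergence gives $h^{-2}\int f\,(p_0P_1-p_0)\to\int fR$, where

$$R=\tfrac12\big(\beta^2+2b\cdot\nabla\beta+\operatorname{tr}(J^2)+|b|^2\big)p_0-\tfrac18\Delta^2p_0.$$

Here $\beta=|w|^2/2-1$ and $b=-w/2-G$, so

$$R/p_0=-K^2\omega^2\cos\omega w_1\cos\omega w_2+\mathcal O\big(K^2\omega(1+|w|)^4\big).$$

Since $\mathbb E|\cos\omega w_i|\ge\mathbb E\cos^2\omega w_i\ge1/2$, we conclude for all large $\omega$ and every $K\ge1$ that

$$\liminf_{\delta\to0}\ \delta^{-4}\|p_0P_1-p_0\|_1\ge\|R\|_1\ge K^2\omega^2/5. \tag{20}$$

Given $\omega$, choose $K$ so large that $B=cK$ exceeds $\sup_m(2\omega)^{4m}/\sqrt{m!}$. Then (19) implies (6) for $|\alpha|\le4$ and all $m$. The right side of (20) is $B^2\omega^2/(5c^2)$, an arbitrarily large multiple of $B^2$.

*Remark 3:* Condition (6) is given in words in [1]. One could instead count the derivatives in all $m$ factors, so that $k=m(|\alpha|+1)$. Under that weaker reading we have $[\partial_jG_{t,i}]_3\le9B^2$, and the proof of part (b) applies unchanged. The power $B^4$ is then exact, even with conditions of all orders: take $K=\omega$ and $B=c\omega$ in (19) and (20).

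In conclusion, once a modifier solves (3), third moments of it and of its Jacobian suffice for the chain to follow its targets with error of order $\delta^2$. Computing such a modifier, the problem raised in [1], is a separate matter that we have not addressed.
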